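# Enclosing a Trajectory by Semi-algebraic Invariants of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template methods for generating semi-algebraic invariants start by fixing a degree $d$. We ask how much precision that degree can deliver. Consider a polynomial differential equation with rational coefficients, one rational initial state and a bounded time horizon. Suppose that the Zariski closure of the trajectory, clock included, has dimension $m\ge2$. For large $d$, a single inequality of degree $d$ defines an invariant lying within $\exp(-c\,d^m/\log^{m-1}d)$ of the trajectory. Conversely, every invariant built from $s$ polynomials of degree $d$ reaches distance $\exp(-C\,d^m\log(sd))$ from it. The constants depend on the system. Thus $b$ digits of precision cost degree $b^{1/m}$ up to logarithmic factors, whereas the usual tube around a polynomial approximation has degree $O(b)$. For linear systems with constant coefficients, the exponent $d^m\log d$ is attained.

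## 1 Introduction

A safety proof for a continuous system usually consists of an invariant: a set that contains the initial states, cannot be left along the flow, and misses the unsafe states. The closer the system comes to the unsafe states, the more tightly the invariant must fit.

### 1.1 Motivation

Liu, Zhan and Zhao [11] showed how to decide whether a semi-algebraic set is an invariant of a polynomial dynamical system (PDS). Their procedure for generating semi-algebraic invariants (SAIs) takes the general polynomial $p$ of degree $d$ as a template, and finds an invariant $p\ge0$ whenever one exists. This guarantee is relative to $d$, and does not say how large $d$ must be.

We study this in the basic situation of a single initial state, as in both case studies of [11]. *Which degree is needed for an invariant that stays within distance $\delta$ of the trajectory?*

The standard construction approximates the solution by a polynomial $X(t)$ and takes a slowly widening tube around $x=X(t)$. It gives degree $O(\log(1/\delta))$. But such a tube uses only $O(d)$ monomials of the template, and one may ask whether the others can improve the precision. They can, to an extent governed by the transcendence degree of the trajectory.

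### 1.2 Related Work

The criterion of [11] was refined by Ghorbal and Sogokon [10]. Barrier certificates [15] exist for robustly safe systems under suitable hypotheses [16]. Platzer and Qian [14] reduce robust bounded-time safety to polynomial invariants, using Taylor and numerical approximations of the flow. Related enclosures underlie Taylor models [2]. Almagor et al. [1] study the existence of invariants for linear systems. We know of no earlier result that determines the optimal degree in terms of the precision.

Our lower bound on the degree uses zero estimates. Nesterenko [12] bounded the order of vanishing of a polynomial along a trajectory. Binyamini [4] obtained quantitative estimates from minors of Taylor matrices, and Binyamini and Salant [5] recently proved sharp global estimates. For the curve $x=\exp t$, Coman and Poletsky [8] found the exact exponent $d^2\log d$. Lemmas 5 and 6 below are of this kind. We claim no novelty for them, and include proofs to fix the form we need.

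The closest precedents for our construction are Hermite's approximations to exponentials and Philippon's theorem [13] on approximating a formal curve by algebraic curves. The latter concerns contact at one point. An invariant must in addition follow the whole arc, have no stray components, and be crossed by the flow in one direction only.

### 1.3 Our Contribution

Fix a polynomial system over $\mathbb Q$, a rational initial state and a bounded time horizon. Let $m\ge2$ be the dimension of the Zariski closure of the trajectory, clock included. Put $b=\log(1/\delta)$. For small $\delta$ we prove the following.

1. One inequality of degree $O((b/\log b)^{1/m}\log b)$ defines an SAI within distance $\delta$ of the trajectory. Its invariance follows from the first Lie derivative alone.
2. Degree $\Omega((b/\log b)^{1/m})$ is necessary, even for Boolean combinations of $b^{O(1)}$ inequalities.
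3. For linear systems with constant coefficients, this lower bound is attained.

So a more transcendental trajectory needs a *lower* degree. The main step is to show that, along the trajectory, very high powers of the clock are close to rational functions of low degree in the state, with no real poles.

### 1.4 Paper Organization

Section 2 collects notation and classical estimates, and Section 3 states the problem. Section 4 approximates the powers of the clock. Section 5 turns these approximations into an invariant. Section 6 proves the lower bound for general templates and the main result. Section 7 treats two families of systems, and Section 8 concludes.

## 2 Preliminaries

### 2.1 PDS and Continuous Invariants

Throughout, the state is $(t,x)\in\mathbb R\times\mathbb R^n$, and the PDS is
$$\dot t=1,\qquad \dot x=\mathbf f(t,x),\qquad H=\{0\le t\le1\},\qquad \Xi=\{(0,x_0)\},$$
with $\mathbf f\in\mathbb Q[t,x]^n$ and $x_0\in\mathbb Q^n$. We assume that the solution $\xi(t)$ starting at $x_0$ exists on $[0,1]$. Any rational horizon can be rescaled to $1$. We write $L$ for the Lie derivative along $(1,\mathbf f)$.

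As in [11], a set $P\supseteq\Xi$ is a *continuous invariant* if every trajectory starting in $P$ remains in $P$ for as long as it remains in $H$. An *SAI* is a semi-algebraic continuous invariant. Our constructions have rational coefficients, and our lower bounds allow real ones.

The letters $C,c$ denote positive constants that depend only on the PDS and may change from line to line. Vectors carry the Euclidean norm. We put
$$K=\{(t,x): 0\le t\le 1,\ |x-\xi(t)|\le1\}.$$

### 2.2 Polynomials along the Trajectory

Let $m$ be the transcendence degree of $\mathbb R(t,\xi_1,\dots,\xi_n)$ over $\mathbb R$. It equals the dimension of the Zariski closure of the trajectory. Renumber the variables so that $t,\xi_1,\dots,\xi_{m-1}$ are algebraically independent.

Let $V_\ell$ be the space of real polynomials of degree at most $\ell$ in $t,x_1,\dots,x_{m-1}$. Its dimension is $N_\ell=\binom{\ell+m}{m}$. For a polynomial $q$, let $\|q\|$ be the sum of the moduli of its coefficients, and let $\hat q(t)=q(t,\xi(t))$.

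Let $\Omega\Subset\Omega'$ be the open neighbourhoods of $[0,1]$ in $\mathbb C$ of two small radii. We choose them so that $\xi$ is holomorphic and bounded on $\Omega'$, and $|t|<2$ there. Then $|\hat q|\le C^\ell\|q\|$ on $\Omega'$ for $q\in V_\ell$.

For $z\in\Omega$, let $\varphi_z$ map $\Omega$ conformally onto the unit disc with $\varphi_z(z)=0$. For a finite multiset $Z$ in $\Omega$, put $\beta_Z=\prod_{z\in Z}|\varphi_z|$. If $g$ is holomorphic and vanishes on $Z$, counting multiplicities, then Schwarz's lemma gives
$$|g(t)|\le \beta_Z(t)\,\sup_\Omega|g|\qquad(t\in\Omega).\tag{1}$$

### 2.3 Classical Estimates

The field $(1,\mathbf f)$ has no zero, so the following theorem applies. In the language of [11], it bounds the pointwise rank at the initial state.

**Theorem 1 (Nesterenko [12]; see also [3]).** *There is an integer $C_0\ge1$ such that, if $\deg q\le\ell$ and $\hat q\not\equiv0$, then $\hat q$ vanishes at $0$ to order at most $C_0\ell^m$.*

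We also use the following standard facts [6, 7, 17]. Here $u$ is a polynomial of degree at most $N$ in one variable.

- *Markov.* $\max_{[-1,1]}|u'|\le N^2\max_{[-1,1]}|u|$. By duality this also holds when $u$ takes values in a normed space.
- *Remez.* If $|u|\le1$ on a subset of $[0,1]$ of measure $\epsilon$, then $|u|\le(4/\epsilon)^N$ on $[0,1]$.
- *Coefficients.* $\|u\|\le C^N\max_{[0,1]}|u|$.
- *Gelfond.* $\|qh\|\ge C^{-\ell}\|q\|\,\|h\|$ for $q,h\in V_\ell$.
- *Bernstein.* Some polynomial vector $X$ of degree at most $N$ satisfies $|X-\xi|+|X'-\xi'|\le C\exp(-cN)$ on $[0,1]$.

## 3 Width of an Invariant

**Definition 2 (Width).** The *width* of an SAI $P$ is
$$\sup\{|x-\xi(t)|:(t,x)\in P\cap H\}.$$
We write $d(\delta)$ for the least degree of a polynomial $p$ such that $p\ge0$ defines an SAI of width at most $\delta$.

Two remarks are in order.

1. The supremum runs over all of $P\cap H$, so an invariant of small width has no distant components in the domain.
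2. If $m=1$, the trajectory is an algebraic arc and is itself an SAI of width $0$. **From now on we assume $m\ge2$.**

## 4 Fundamental Results

The tube around $x=X(t)$ has high degree only because $X$ contains high powers of $t$. We replace those powers by functions of the state.

**Definition 3 (Power Table).** Let $\mu,\Delta,A$ be positive integers, and let $\eta$ be rational with $0<\eta\le\exp(-\mu)$. A *power table of type $(\mu,\Delta,\eta,A)$* is a list of functions $T_j=P_j/D$, for $0\le j\le\mu$, such that

- $P_j,D\in\mathbb Q[t,x]$ have degree at most $\Delta$, and $D>0$ on $\mathbb R^{n+1}$;
- $|T_j(t,\xi(t))-t^j|\le\eta^3$ for $t\in[0,1]$;
- $|\nabla T_j|\le\eta^{-A}$ on $K$.

**Theorem 4 (Power Table Theorem).** *There is an integer $a\ge2$ with the following property. Let $\ell$ be a sufficiently large power of two, and put*
$$\mu=\lceil\ell^m\log\ell\rceil,\qquad\eta=2^{-a\mu}.$$
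*Then there is a power table of type $(\mu,\Delta,\eta,40)$ with $\Delta\le C\ell\log\ell$.*

The proof needs four lemmas. The first two say that a polynomial cannot be too small along the trajectory.

**Lemma 5.** *Let $\ell\ge2$ and $\nu=C_0(2\ell)^m$. If $q\in V_\ell$ and $\|q\|=1$, then some Taylor coefficient of $\hat q$ at $0$, of index at most $\nu$, has modulus at least $\ell^{-C\nu}$.*

*Proof.* Let $J:V_{2\ell}\to\mathbb R^{\nu+1}$ send $h$ to the Taylor coefficients of $\hat h$ of index at most $\nu$. It is injective by Theorem 1.

In the monomial basis, the entries of $J$ are the numbers $L^kh(0,x_0)/k!$. They are rational, with a common denominator at most $\nu!\,C^\nu\le\ell^{C\nu}$. A nonzero maximal minor therefore has modulus at least $\ell^{-C\nu N_{2\ell}}$, and so does the product of the singular values of $J$. By Cauchy's estimates, each singular value is at most $C^\nu$.

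Let $\epsilon$ be the largest modulus of an entry of $Jq$. For $h\in V_\ell$, multiplication of Taylor series and Gelfond's inequality give
$$|J(qh)|\le C^\nu\epsilon\|h\|\le C^\nu\epsilon\|qh\|.$$
The space $qV_\ell$ has dimension $N_\ell$, so at least $N_\ell$ singular values are at most $C^\nu\epsilon$. Hence
$$\epsilon^{N_\ell}\,C^{\nu N_{2\ell}}\ge\ell^{-C\nu N_{2\ell}}.$$
The lemma follows because $N_{2\ell}\le2^mN_\ell$. ∎

**Lemma 6.** *Let $\ell\ge2$, $q\in V_\ell$ and $\|q\|=1$. Let $Z$ be the multiset of zeros of $\hat q$ in $\Omega$. Then*
$$|Z|\le C\ell^m\log\ell,\qquad\text{and}\qquad\beta_Z\le\exp(C\ell^m\log\ell)\,|\hat q|\quad\text{on }[0,1].$$

*Proof.* Fix a closed disc in $\Omega$ centred at $0$. By Lemma 5 and Cauchy's estimates, it contains a point $t_1$ with $|\hat q(t_1)|\ge\exp(-C\ell^m\log\ell)$.

Inequality (1) for the larger domain $\Omega'$ gives $|\hat q(t_1)|\le C^\ell\theta^{|Z|}$ with a constant $\theta<1$. This bounds $|Z|$.

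By (1), the function $\log(C^\ell\beta_Z/|\hat q|)$ is nonnegative and harmonic on $\Omega$. At $t_1$ it is $O(\ell^m\log\ell)$. By Harnack's inequality the same bound holds on $[0,1]$. ∎

The next lemma expresses all the powers $t^j$ through a few generators, with one common denominator. Its proof differentiates a generic linear relation. This device is familiar from Flanders' work on matrix spaces of bounded rank [9].

**Lemma 7 (Relation Lemma).** *Let $Z$ be a multiset of $M$ points of $\Omega$, symmetric under conjugation. Let $\ell,\mu\ge1$ and $r=\lfloor M/N_\ell\rfloor+1$. Then there are*

- *a polynomial $Q\in V_\ell$ with $\|Q\|=1$,*
- *polynomials $g_1,\dots,g_r\in\mathbb R[t]$ of degree at most $\mu$, with coefficients in $[-1,1]$,*
- *polynomials $w_{jk}\in V_\ell$ with $\|w_{jk}\|\le M^2$,*

*such that, for every $0\le j\le\mu$, the function*
$$E_j=\hat Q\,t^j-\sum_{k=1}^r\hat w_{jk}\,g_k$$
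*vanishes on $Z$.*

*Proof.* Put $g_k=\sum_{j=0}^\mu\sigma_{jk}t^j$ with indeterminates $\sigma=(\sigma_{jk})$. Require $\sum_k\hat Q_kg_k$ to vanish on $Z$. This is a system of $M$ real homogeneous linear equations in $(Q_1,\dots,Q_r)\in V_\ell^r$, whose coefficients are linear in $\sigma$.

Since $rN_\ell>M$, Cramer's rule over $\mathbb R(\sigma)$ gives a nonzero solution $(Q_k(\sigma))_k$ that is polynomial in $\sigma$ of degree at most $M$. Scale it so that the maximum of $\|Q_k(\sigma)\|$, over all $k$ and all $\sigma$ with entries in $[-1,1]$, equals $1$. Let the maximum be attained at $k_0$ and $\sigma^*$.

The equations hold identically in $\sigma$. Differentiating with respect to $\sigma_{jk_0}$ shows that
$$\hat Q_{k_0}\,t^j+\sum_k\frac{\partial\hat Q_k}{\partial\sigma_{jk_0}}\,g_k$$
vanishes on $Z$. Evaluate at $\sigma^*$, and take $Q=Q_{k_0}$ and $w_{jk}=-\partial Q_k/\partial\sigma_{jk_0}$. Markov's inequality gives $\|w_{jk}\|\le M^2$. ∎

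This relation is useless near the zeros of $\hat Q$. We therefore apply the lemma again at those zeros with half the degree, and repeat.

**Lemma 8 (Span Lemma).** *There is an integer $a\ge2$ such that, for $\ell,\mu,\eta$ as in Theorem 4, some matrix $W$ over $\mathbb Q[t,x]$ with rows indexed by $0,\dots,\mu$ has the following properties.*

1. *Its entries have degree at most $\ell$ and norm at most $\eta^{-1}$.*
2. *If $d_k$ is the largest degree in column $k$, then $\sum_k(d_k+1)\le C\ell\log\ell$.*
3. *For each $t\in[0,1]$ there is a real vector $\gamma$ with*
$$|\gamma|\le\eta^{-2},\qquad\bigl|W(t,\xi(t))\,\gamma-(1,t,\dots,t^\mu)^{\mathsf T}\bigr|\le\eta^5.$$

*Proof.* Write $\ell=2^I$, and put $\ell_i=2^{I+1-i}$ for $1\le i\le I$.

Since $\max_{[0,1]}|\varphi_0|<1$, we can take for $Z_1$ the point $0$ with a multiplicity $O(a\mu)$ such that $\beta_{Z_1}\le\eta^8$ on $[0,1]$.

For $i=1,\dots,I$, apply Lemma 7 to $Z_i,\ell_i,\mu$. Denote its output by $r_i,Q_i,g_{ik},w_{ijk},E_{ij}$. Let $Z_{i+1}$ consist of the zeros of $\hat Q_i$ in $\Omega$, each with eight times its multiplicity. By Lemma 6,
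$$|Z_{i+1}|\le C\ell_i^m\log\ell_i,\qquad\beta_{Z_{i+1}}\le\exp(C\mu)\,|\hat Q_i|^8\quad\text{on }[0,1].\tag{2}$$
In particular $r_i=O(a\log\ell)$ for all $i\le I$.

The last multiset $Z_{I+1}$ has bounded size. At level $I+1$ take $r_{I+1}=1$ and $Q_{I+1}=g_{I+1,1}=1$. Let $w_{I+1,j,1}$ be the remainder of $t^j$ modulo $\prod_{z\in Z_{I+1}}(t-z)$. It has bounded degree and norm at most $C^\mu$, and the corresponding function $E_{I+1,j}$ vanishes on $Z_{I+1}$.

Let $W$ have one column $(w_{ijk})_j$ for each pair $(i,k)$. Once $a$ is fixed, property 2 holds because $\sum_i\ell_i\le2\ell$. At every level,
$$\|w_{ijk}\|\le\exp(C\mu),\qquad\sup_\Omega|E_{ij}|\le\exp(C\mu).\tag{3}$$
The constants in (2) and (3) do not depend on $a$, provided that $\ell$ is large in terms of $a$.

Fix $t\in[0,1]$, and let $i$ be the first index with $|\hat Q_i(t)|\ge\eta$. It exists because $Q_{I+1}=1$. Then
$$\beta_{Z_i}(t)\le\exp(C\mu)\,\eta^8,$$
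by the choice of $Z_1$ if $i=1$, and by (2) otherwise.

Put $\gamma_{ik}=g_{ik}(t)/\hat Q_i(t)$ at this level, and set the other entries of $\gamma$ to zero. For large $\ell$ we have $|\gamma|\le\eta^{-2}$. By (1) and (3),
$$|t^j-(W\gamma)_j|=\frac{|E_{ij}(t)|}{|\hat Q_i(t)|}\le\exp(C\mu)\,\eta^7.$$
Choose $a$ so that all the factors $\exp(C\mu)$ above are at most $\eta^{-1}/2$. Properties 1 and 3 then hold for large $\ell$, with enough slack to round the coefficients of $W$ to rationals. ∎

The vector $\gamma$ may depend discontinuously on $t$. Regularized least squares will replace it by a rational function of the state.

For $y=(y_0,\dots,y_\mu)$, define the *residuals*
$$G_0=1-y_0,\qquad G_j=t\,y_{j-1}-y_j\quad(1\le j\le\mu).$$
They have degree at most one in $t$, and induction on $j$ gives the identity
$$t^j-y_j=\sum_{i=0}^jt^{j-i}G_i.\tag{4}$$

*Proof of Theorem 4.* The residuals of $y=W\gamma$ form a vector $\mathbf e-R\gamma$. Here $\mathbf e=(1,0,\dots,0)^{\mathsf T}$, and $R$ is a polynomial matrix whose column $k$ has degree at most $d_k+1$. Put
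$$S=R^{\mathsf T}R+\eta^{14}\,\mathrm{Id},\qquad D=\det S,\qquad\gamma^*=S^{-1}R^{\mathsf T}\mathbf e,\qquad T=W\gamma^*.$$
The matrix $S$ is positive definite at every real point, so $D>0$. Its determinant and cofactors have degree at most $2\sum_k(d_k+1)$. Thus $D$ and the polynomials $DT_j$ have degree $O(\ell\log\ell)$.

At each point, $\gamma^*$ minimizes $|\mathbf e-R\gamma|^2+\eta^{14}|\gamma|^2$. On the trajectory, the vector from Lemma 8 gives this expression a value at most $5\eta^{10}$. So the residual vector of $T$ has norm at most $3\eta^5$ there. By (4),
$$|T_j(t,\xi(t))-t^j|\le3\sqrt{\mu+1}\,\eta^5\le\eta^3.$$

On $K$, the matrices $W,R$ and their first partial derivatives have operator norm at most $\eta^{-2}$. The matrix $S^{-1}$ has operator norm at most $\eta^{-14}$. Differentiating $T=WS^{-1}R^{\mathsf T}\mathbf e$ gives $|\nabla T_j|\le C\eta^{-36}\le\eta^{-40}$. ∎

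## 5 Thin Invariants in the Simple Case

We now construct invariants of the simple form $p\ge0$.

**Theorem 9 (Enclosure Theorem).** *For every sufficiently large $d$, there is $p\in\mathbb Q[t,x]$ of degree at most $d$ such that $p\ge0$ defines an SAI of width at most*
$$\exp\bigl(-c\,d^m/\log^{m-1}d\bigr).$$
*Moreover $p(0,x_0)>0$, and $Lp>0$ on $\{p=0\}\cap H$.*

Substituting $T_j$ for $t^j$ in the usual tube is not enough. The table is accurate only very near the trajectory, and its gradient may be huge. The residuals solve both problems. They detect the points where the table is inaccurate, and they let us correct it to any fixed order.

**Proposition 10.** *Fix positive integers $A,B$. Suppose that we are given a power table of type $(\mu,\Delta,\eta,A)$, and $X\in\mathbb Q[t]^n$ with*
$$\deg X_i\le B\mu,\qquad\|X_i\|\le\eta^{-B},\qquad|X-\xi|+|X'-\xi'|\le\eta^{2A+10}\ \text{ on }[0,1].\tag{5}$$
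*If $\mu$ is large enough, there is $p\in\mathbb Q[t,x]$ of degree $O(\Delta)$ such that $p\ge0$ is an SAI of width at most $\eta$, with $p(0,x_0)>0$ and $Lp>0$ on $\{p=0\}\cap H$. The threshold for $\mu$ and the implied constant depend only on $A$, $B$ and the PDS.*

*Proof.* Since $\eta\le\exp(-\mu)$, any fixed polynomial in $\mu$ can be absorbed into a factor $\eta^{-1}$. Put
$$z=x-\xi(t),\qquad\delta=\eta^{A+5},\qquad k=3A+B+14.$$
Let $G_j$ be the residuals of $(T_j)$, and let $\Sigma=\sum_jG_j^2$.

*Step 1: the residuals are small near the trajectory.* On the trajectory $|G_j|\le2\eta^3$. On $K$ we have $|T_j|\le2+\eta^{-A}$, and hence
$$\sum_j\bigl(|\nabla G_j|+|LG_j|\bigr)\le\eta^{-A-1}.\tag{6}$$
Therefore, in $H$,
$$|z|\le\delta/\eta\quad\Longrightarrow\quad|G_j|\le3\eta^3\text{ for all }j\quad\Longrightarrow\quad\Sigma\le\eta^5.\tag{7}$$

*Step 2: correcting the table.* Define
$$T_j^{(1)}=T_j,\qquad T_j^{(r+1)}=T_j+\sum_{i\le j}T^{(r)}_{j-i}\,G_i.$$
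By (4) and induction,
$$t^j-T_j^{(k)}=\sum_{i_1+\dots+i_k\le j}t^{\,j-i_1-\dots-i_k}\,G_{i_1}\cdots G_{i_k}.$$
Consider a point of $H$ with $\Sigma\le\eta^3$. There $\sum_i|G_i|\le\eta$, so $|t^j-T_j^{(k)}|\le\eta^k$. If the point also lies in $K$, then (6) gives
$$|L(t^j-T_j^{(k)})|\le\mu\eta^k+k\eta^{k-1}\eta^{-A-1}\le\eta^{k-A-3}.$$

Write each exponent occurring in $X$ as $\alpha\mu+j$, with $0\le\alpha\le B$ and $0\le j<\mu$. Obtain $X^\#(t,x)$ from $X$ by replacing $t^{\alpha\mu+j}$ with $(T^{(k)}_\mu)^\alpha\,T^{(k)}_j$. Each such product has at most $B+1$ factors. So, wherever $\Sigma\le\eta^3$,
$$|X^\#-X|\le\eta^{k-B-1}\le\delta^2\ \text{ in }H,\qquad|L(X^\#-X)|\le\eta^{k-A-B-4}=\delta^2\ \text{ in }K.$$
Put $Y=x-X^\#$. By (5), wherever $\Sigma\le\eta^3$,
$$|Y-z|\le2\delta^2\ \text{ in }H,\qquad|LY-Lz|\le2\delta^2\ \text{ in }K.\tag{8}$$

*Step 3: the polynomial.* Let $\Lambda$ be a Lipschitz constant of $\mathbf f$ with respect to $x$ on $K$. Then $|Lz|\le\Lambda|z|$ on $K$. Fix an integer $\kappa>4\Lambda+4$, and put
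$$u=(1+t)^\kappa,\qquad\Psi=\frac{|Y|^2}{\delta^2}+\Bigl(\frac{\Sigma}{\eta^4}\Bigr)^{k},\qquad p=D^{2k(B+1)}\,(u-\Psi).$$
The functions $DG_j$ and $D^kT_j^{(k)}$ are polynomials of degree $O(\Delta)$. Hence $p\in\mathbb Q[t,x]$ has degree $O(\Delta)$. Since $D>0$, the set $P=\{p\ge0\}$ equals $\{\Psi\le u\}$.

*Step 4: width.* On $P\cap H$ we have
$$\Sigma\le2^\kappa\eta^4\le\eta^3,\qquad|Y|\le2^{\kappa/2}\delta.$$
By (8), $|z|\le\delta/\eta\le\eta$. In particular $P\cap H\subseteq K$, and (7) improves the bound on $\Sigma$ to $\eta^5$.

*Step 5: invariance.* On $P\cap H$, this improved bound and (6) give
$$\bigl|L\bigl((\Sigma/\eta^4)^k\bigr)\bigr|\le2k\,\eta^{k-A-6}\le1.$$
By (8), $|LY|\le\Lambda|Y|+(2\Lambda+2)\delta^2$. Consequently
$$L\Psi\le2\Lambda\frac{|Y|^2}{\delta^2}+(4\Lambda+4)|Y|+1\le2\Lambda u+2<\frac{\kappa u}{2}\le Lu.$$
Thus $Lp>0$ on $\{p=0\}\cap H$, and no trajectory leaves $P$ while it stays in $H$.

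At the initial state $z=0$, so (7) and (8) give $\Psi\le4\delta^2+\eta^k<1$. Hence $p(0,x_0)>0$. ∎

*Proof of Theorem 9.* Take the table of Theorem 4, with $A=40$. Since $\log(1/\eta)=O(\mu)$, Bernstein's theorem gives a rational $X$ of degree $O(\mu)$ with the accuracy required in (5). It is bounded on $[0,1]$, so its norm is at most $C^\mu$. Thus (5) holds with $B$ independent of $\ell$.

Proposition 10 yields degree at most $C\ell\log\ell$ and width at most $\exp(-\ell^m\log\ell)$. Take the largest power of two with $C\ell\log\ell\le d$. It satisfies $\ell\ge c\,d/\log d$, which gives the stated bound. ∎

## 6 General Case

The general template of [11] is a Boolean combination of strict and weak inequalities. We show that the number of inequalities can contribute only a logarithmic factor to the number of correct digits.

### 6.1 A Lower Bound for Arbitrary Templates

**Theorem 11.** *Let $P$ be an SAI defined by a Boolean combination of sign conditions on $s\ge1$ real polynomials of degree at most $d$, where $d\ge2$. Then $P$ contains a point $(1,x)$ with*
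$$|x-\xi(1)|\ge\exp\bigl(-C\,d^m\log(sd)\bigr).$$

We first find a time at which several polynomials are simultaneously not too small.

**Lemma 12.** *Let $s\ge1$ and $\ell\ge2$, and let $q_0,\dots,q_s\in V_\ell$ have norm $1$. There is $t^*\in[0,1]$ such that $|\hat q_i(t^*)|\ge(s\ell)^{-C\ell^m}$ for all $i$.*

*Proof.* Take $\nu$ as in Lemma 5, and put $h=(s\ell)^{-\alpha}$ for a large constant $\alpha$. Let $u_i(y)$ be the Taylor polynomial of degree $2\nu$ of $\hat q_i(hy)$. By Cauchy's estimates,
$$|\hat q_i(hy)-u_i(y)|\le C^\nu h^{2\nu}\qquad(0\le y\le1).$$
By Lemma 5, some coefficient of $u_i$ has modulus at least $h^\nu\ell^{-C\nu}$. Hence $\max_{[0,1]}|u_i|\ge h^\nu\ell^{-C\nu}$, with a larger $C$.

By Remez's inequality, $|u_i|\ge h^\nu(s\ell)^{-C\nu}$ on $[0,1]$ outside a set of measure $1/(2s+2)$. Some $y$ avoids all $s+1$ exceptional sets. The constants so far do not depend on $\alpha$. For large $\alpha$, the truncation error is therefore at most half this lower bound. Take $t^*=hy$. ∎

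*Proof of Theorem 11.* Let $\mathcal V\subseteq\mathbb C^{n+1}$ be the Zariski closure of the trajectory. It is irreducible, of dimension $m$, and defined over $\mathbb R$. The projection $\pi:\mathcal V\to\mathbb C^m$ onto $(t,x_1,\dots,x_{m-1})$ is dominant. Hence it is a finite unramified covering over $\{q_0\ne0\}$, for some fixed nonzero real polynomial $q_0$.

Let $p_1,\dots,p_s$ define $P$. Suppose that $p_i$ does not vanish identically on $\mathcal V$. By Bézout's inequality, the Zariski closure of $\pi(\mathcal V\cap\{p_i=0\})$ has dimension less than $m$ and degree at most $d\deg\mathcal V$. So a nonzero real polynomial $q_i$ of degree $O(d)$ vanishes on it. If $p_i$ vanishes identically on $\mathcal V$, put $q_i=1$.

Normalize the $q_i$ and apply Lemma 12 with $\ell=O(d)$. The gradients of the $q_i$ on $K$ are at most $C^d$. Hence, for a suitable $\rho=\exp(-Cd^m\log(sd))$, none of them vanishes on the segment of length $\rho$ that starts at $\pi(t^*,\xi(t^*))$ in the direction of $x_1$.

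Lift this segment to a path in $\mathcal V$ starting at $(t^*,\xi(t^*))$. The lift is unique, so it equals its conjugate and is real. Along it, each $p_i$ either vanishes identically or has no zero. The path starts in $P$, so it stays in $P$. It contains a point $(t^*,x^*)$ with $|x^*-\xi(t^*)|=\rho$.

Enlarging $C$, we may assume that $\rho$ is small enough for the solution through this point to remain in $K$ until time $1$. That solution stays in $P$. By Gronwall's inequality, its distance from $\xi(1)$ at time $1$ is at least $c\rho$. ∎

### 6.2 The Degree Needed for a Given Width

**Theorem 13 (Main Result).** *Consider a PDS as in Section 2.1 with $m\ge2$. For all sufficiently small $\delta$, with $b=\log(1/\delta)$,*
$$c\Bigl(\frac b{\log b}\Bigr)^{1/m}\le d(\delta)\le C\Bigl(\frac b{\log b}\Bigr)^{1/m}\log b.$$
*For each fixed $k$, the lower bound also holds for the degree of any SAI of width at most $\delta$ built from at most $b^k$ polynomials, with $c$ then depending on $k$.*

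*Proof.* Take $d=\lceil C'(b/\log b)^{1/m}\log b\rceil$ with $C'$ large. Then $c\,d^m/\log^{m-1}d\ge b$, and Theorem 9 gives the upper bound.

For the lower bound we may assume $2\le d\le b$. Theorem 11 gives $b\le C(k+1)\,d^m\log b$. ∎

**Remark.** The theorem can be read as a statement about safety proofs. Choose $x^\circ\in\mathbb Q^n$ within $\delta$ of $\xi(1)$, and declare unsafe the states with $t=1$ and $|x-x^\circ|>2\delta$. Run the procedure of [11] on the full templates of degree $1,2,\dots$, requiring the invariant to miss these states. By Theorems 9 and 11, its first success occurs at a degree in the range above.

## 7 Case Study

### 7.1 Linear Systems and Flight Maneuvers

For linear systems, a contour integral of Hermite's type gives a better table.

**Theorem 14.** *Suppose that $\mathbf f$ is affine in $x$ with constant rational coefficients, and that $m\ge2$. Then*
$$d(\delta)=\Theta\bigl((b/\log b)^{1/m}\bigr)\qquad\text{as }\delta\to0.$$

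*Proof.* The complex span of $1,\xi_1,\dots,\xi_n$ is closed under differentiation. It is spanned by functions $t^j\exp(\lambda t)$ with $\lambda$ algebraic, and it contains $\exp(\lambda t)$ for every $\lambda$ that occurs. These exponents have rank $m-1$ over $\mathbb Q$. Choose independent ones $\lambda_1,\dots,\lambda_{m-1}$.

For large $\ell$, put $N=\ell^m$, $\mu=\lfloor N/2\rfloor$ and
$$\Pi(z)=\prod_{k\in\{0,\dots,\ell-1\}^{m-1}}(z-k\cdot\lambda)^\ell.$$
The $N$ roots of $\Pi$ have modulus at most $C\ell$. By Liouville's inequality, distinct roots are at least $\ell^{-C}$ apart.

For $j\le\mu$, write $\Pi=z^{j+1}U_j+F_j$ with $\deg F_j\le j$, and set
$$y_j(t)=\frac{j!}{2\pi i}\oint_{|z|=N}\exp(zt)\,\frac{U_j(z)}{\Pi(z)}\,dz.$$
Then
$$t^j-y_j(t)=\frac{j!}{2\pi i}\oint_{|z|=N}\exp(zt)\,\frac{F_j(z)}{z^{j+1}\Pi(z)}\,dz.$$
On the contour,
$$|\Pi|\ge(N/2)^N,\qquad|F_j|\le(j+1)\,2^N(C\ell)^{N-j}N^j.$$
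Since $j!\le N^j$ and $\ell\le\sqrt N$, we obtain on $[0,1]$
$$|t^j-y_j(t)|\le C^N(\ell/N)^{N/2}\le\exp(-cN\log N).$$

Now shrink the contour to circles of radius $\ell^{-C}/3$ around the roots. This shows that $y_j$ is a combination of the functions $t^r\exp((k\cdot\lambda)t)$ with $r<\ell$, with coefficients at most $\exp(CN\log N)$. Each of these functions equals $\hat q$ for a complex polynomial $q$ of degree at most $m\ell$ and norm at most $C^\ell$.

Taking real parts and rounding gives a power table with $D=1$, $\Delta\le m\ell$, $\log(1/\eta)=\Theta(N\log N)$ and constant $A$.

The Taylor polynomial of $\xi$ of degree $B\mu$ has bounded norm. It approximates $\xi$ and $\xi'$ within $C^{B\mu}/(B\mu)!$, so it satisfies (5) for a large constant $B$. Proposition 10 gives degree $O(\ell)$ and width $\exp(-c\,\ell^m\log\ell)$. This matches the lower bound of Theorem 13. ∎

The two-aircraft model of [11] is linear once the angular speeds $\omega,\theta$ are fixed. Suppose that these speeds and the initial state are rational, that $\omega\ne0$, and that the first aircraft is moving. The exponents lie among $0,\pm i\omega,\pm i\theta$ and have rank one, so $m=2$. The optimal degree is therefore $\Theta(\sqrt{b/\log b})$.

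### 7.2 Iterated Exponentials and Auxiliary Variables

Consider the nonlinear system
$$\dot x_i=x_1x_2\cdots x_i,\qquad x_i(0)=1\qquad(1\le i\le n).$$
Here $\xi_1=\exp t$ and $\xi_{i+1}=\exp(\xi_i-1)$. As $t\to\infty$, each of $t,\xi_1,\dots,\xi_n$ outgrows every power of its predecessor. They are therefore algebraically independent, and $m=n+1$.

By Theorem 13, the least sufficient full template has $\binom{d+n+1}{n+1}=b\,(\log b)^{O(1)}$ coefficients. Up to logarithmic factors, each coefficient yields one digit of precision.

We can also adjoin $k$ such variables to any PDS of Section 2.1, without coupling them to its dynamics. The extended system has $m\ge k+1$. For fixed $k\ge1$, it has invariants of width $\delta$ and degree $O(b^{1/(k+1)}\log b)$. Thus auxiliary variables that have no influence on the original state can bring the degree below any prescribed positive power of $b$.

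## 8 Conclusions

For a rational polynomial system with one rational initial state, a bounded horizon and a transcendental trajectory, we have determined the degree needed for an invariant of width $\delta$, up to a factor $\log\log(1/\delta)$. For linear systems with constant coefficients we have determined it up to a constant factor. In both cases the exponent is the reciprocal of the dimension of the trajectory's Zariski closure.

Three questions remain. We do not know whether the extra factor can be removed for nonlinear systems. We have not treated initial sets of positive dimension, where the whole flow must be approximated. Finally, our bounds concern degrees only: the coefficients we use are large, and we make no claim about the cost of computing them.
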